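# The Statistical Advantage of Every Layer: A Depth Hierarchy for Learning with Weight Decay on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay is known to learn some functions from fewer samples with two hidden layers than with one. We prove that the same holds at every depth. For each $L$ we construct a target on standard Gaussian inputs, with a dimension-free Lipschitz constant, and exponents $\kappa_1>\dots>\kappa_L$. From $d^{\kappa_k}$ samples, norm-minimizing ReLU networks with $k+1$ hidden layers learn this target. With $k$ hidden layers they do essentially no better than a constant predictor, whatever the width and regularization strength. With more than $L$ hidden layers we determine the sample threshold up to logarithms. The proof rests on a Gaussian restriction that removes one layer from any norm-bounded network but only one level from the target. It also separates all adjacent depths, at constant accuracy, under the Frobenius, path and spectral norms.

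---

Modern networks are often wide enough to fit any training set, so their capacity is controlled by the size of their weights. Classical depth separations count neurons (Eldan and Shamir, 2016; Telgarsky, 2016; Daniely, 2017). They do not by themselves say which depth generalizes better in this regime.

Parkinson et al. (2024) therefore compared depths by the number of samples that weight decay needs at unlimited width. They separated one hidden layer from two. Their lower bound uses tools specific to one hidden layer, which leaves the following question.

> *Does every additional layer reduce the sample complexity of weight decay on some task?*

An exponential hierarchy in the number of neurons is now known for all adjacent depths (Safran, 2026b). For regular targets and distributions, however, superpolynomial separations face circuit-complexity barriers (Vardi and Shamir, 2020). This raises a second question.

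> *Can all adjacent depths be separated with Gaussian inputs, an $O(1)$-Lipschitz target and constant accuracy?*

We answer both questions positively, with gaps polynomial in the dimension.

## 1 Gated Tree Targets and Main Results

### 1.1 Gated Gaussian Trees

Fix integers $L\ge1$ and $r\ge4$ and a real $R\ge1$. For an even integer $m\to\infty$, set

$$d_\ell=m^{r^{L-1-\ell}}\quad(0\le \ell<L),\qquad d_L=1,\qquad b_\ell=\frac{d_{\ell-1}}{2d_\ell}\quad(1\le\ell\le L).$$

The input is $x\sim\mathcal N(0,I_d)$ with $d=d_0$. Arrange the coordinates of $\mathbb R^{d_{\ell-1}}$ into $d_\ell$ blocks of $b_\ell$ pairs $(u_{ij},v_{ij})$. We call $u_{ij}$ a *signal* and $v_{ij}$ its *gate*. Define $\Psi_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ by

$$\Psi_\ell(u,v)_i=\frac1{\sqrt{b_\ell}}\sum_{j=1}^{b_\ell}\phi_R(u_{ij},v_{ij}),\qquad \phi_R(u,v)=\frac{|u+Rv|-|u-Rv|}{2}.$$

Thus $\phi_R(u,v)$ is $u\,\mathrm{sign}(v)$ clipped to $[-R|v|,R|v|]$. The target is

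$$f^\star(x)=|\Psi_L\circ\dots\circ\Psi_1(x)|.$$

It is $(2R)^L$-Lipschitz, independently of $d$.

### 1.2 Networks and Learning Rules

*Depth* means the number of hidden layers. With $\sigma$ the ReLU, a depth-$k$ network is

$$N_\theta(x)=W_{k+1}\sigma\big(W_k\cdots\sigma(W_1x+\beta_1)\cdots+\beta_k\big)+\beta_{k+1}.$$

The output is scalar, and the widths are finite but arbitrary. We write $\|\theta\|^2$ for the sum of squares of all weights and biases. Given i.i.d. inputs $x_1,\dots,x_n$ labeled by $f^\star$, let

$$\mathrm{err}(\theta)=\mathbb E|N_\theta(x)-f^\star(x)|,\qquad \widehat{\mathrm{err}}(\theta)=\frac1n\sum_i|N_\theta(x_i)-f^\star(x_i)|.$$

**Definition 1.** Let $I_k(\alpha)$ be the infimum of $\|\theta\|^2$ over depth-$k$ networks with $\widehat{\mathrm{err}}(\theta)\le\alpha$. A depth-$k$ network $\hat\theta$ is

- a *weight-decay solution* if $\|\hat\theta\|^2\le2I_k(0)$;
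- an *$\alpha$-fit* if $\widehat{\mathrm{err}}(\hat\theta)\le\alpha$ and $\|\hat\theta\|^2\le2I_k(\alpha)$.

Every $\alpha$-fit is a weight-decay solution. By comparison with an interpolant, so is every network within a factor of two of the infimum of

$$\frac1n\sum_i\big(N_\theta(x_i)-f^\star(x_i)\big)^2+\lambda\|\theta\|^2. \tag{1}$$

This holds for any $\lambda>0$, even one tuned on the test error.

Our baseline is

$$c_0=\min_c\mathbb E_{\xi\sim\mathcal N(0,1)}\big||\xi|-c\big|\approx0.473.$$

As $R\to\infty$, the error of the best constant predictor tends to $c_0$.

### 1.3 Results at a Glance

- **One target separates all depths up to $L+1$.** Each of these layers reduces the sample complexity by a power of $d$ (Theorem 1).
- **The final threshold is sharp.** For example, when $L=2$ and $r=4$, depth three and every larger fixed depth learn at $n\approx d^{9/4}$. Depth two needs at least about $d^{5/2}$ samples (Theorem 2).
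- **The approximation hierarchy holds for three norms.** In particular, the product of spectral norms is $O(1)$ at depth $L+1$ and must be $d^{\Omega(1)}$ at depth $L$ (Theorem 3).

### 1.4 Related Works

**Depth under norm control —** The closest work is Parkinson et al. (2024), who prove an exponential sample separation between depths one and two. We use their framework, including the comparison between the norm needed to memorize and the norm needed to approximate. Other norm separations between these two depths appear in Ongie et al. (2020), Chen (2023) and arXiv:2612.20642. Nakhleh and Nowak (2026) show that the complexity of norm-controlled classes often grows only mildly with depth. To our knowledge, no separation in sample complexity was known for any later pair of adjacent depths.

**Depth at bounded size —** Safran (2026a) proves a hierarchy for computing the maximum by finding a region on which the first layer is linear and collapsing that layer. The exponential hierarchy of Safran (2026b) counts neurons and lies outside the regular regime covered by the barriers above. Bortolotto et al. (2026) separate depths one and two under the Gaussian measure. Ren et al. (2026) separate constant from logarithmic depth algorithmically.

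**Hierarchical targets and restrictions —** Trees of independent, nearly Gaussian features with polynomially shrinking dimensions were introduced by Dandi et al. (2025) to analyze gradient descent. Our targets use this layout with a two-input gate. Håstad et al. (2017) prove the average-case hierarchy for Boolean circuits with random projections that simplify the circuit and preserve the target. Chen et al. (2016) simplify threshold gates through anti-concentration. Our restriction is a Gaussian counterpart of these arguments, adapted to the singular vectors of the network.

**Memorization —** Lemma 3 adapts the harmonic construction of Bubeck et al. (2020) to give exact interpolation.

## 2 Heuristic Picture Behind the Results

This section is informal and is not used in the proofs. Let $F$ be the product of the Frobenius norms of the layers.

a) **Memorization.** Arbitrary bounded labels can be interpolated with $F\approx\sqrt{n/d}$. A target that costs $F\approx T$ should therefore be learned at $n\approx dT^2$, when it becomes cheaper than memorization.

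b) **Deep networks.** Computing the tree level by level passes $d_{\ell-1}$ features through layer $\ell$. The total cost is $F\approx\sqrt{d_0\cdots d_{L-1}}$.

c) **Shallower networks.** Once the bottom gates are fixed, each first-level feature is nearly a linear form along a random direction in its block. Resampling the input along these directions refreshes all first-level features. It moves the preactivation of a first-layer neuron by only a fraction $b_1^{-1/2}$ of its standard deviation. The first layer therefore acts linearly and merges with the second. After $L$ rounds a depth-$L$ network is affine, while the target is $|\xi|$.

To match the cost in b), round $\ell$ must divide $F$ by $\sqrt{d_{\ell-1}}$. Plain resampling only guarantees a factor $\sqrt{b_\ell}$, because the network may concentrate its weight on a few directions. We freeze those directions and show that the target barely notices.

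## 3 Main Theoretical Results

Fix $L\ge1$, $\delta\in(0,1/10)$ and $R\ge R_0(L,\delta)$, with $R_0$ from Lemma 1. The constants $c,C>0$ may depend on $L,\delta,R,r$ and the depth of the network, but never on $m$, $n$ or the widths. "With high probability" means with probability tending to one as $m\to\infty$.

**Theorem 1 (Every layer saves samples).** For every sufficiently large fixed $r$ there are exponents $\kappa_1>\dots>\kappa_L$ such that, for each $1\le k\le L$, with high probability:

1. If $n\le d^{\kappa_k}$, every weight-decay solution of depth $1,\dots,k$ has $\mathrm{err}>c_0-\delta$.
2. If $n\ge d^{\kappa_k}$, every $\delta$-fit of depth $k+1$ has $\mathrm{err}\le2\delta$.

**Theorem 2 (Explicit thresholds).** Let $r\ge4$, $\kappa_\star=1+\sum_{\ell=0}^{L-1}r^{-\ell}$ and $\varepsilon=r^{1-L}$. Fix a depth $k\ge1$.

1. If $k>L$, every $0$-fit satisfies $\mathbb E\,\mathrm{err}\le C\sqrt{d^{\kappa_\star}/n}$. So does every factor-two minimizer of (1) with $0<\lambda\le1/n$.
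2. If $k>L$ and $n\le d^{\kappa_\star}/\log^Cd$, then with high probability every weight-decay solution has $\mathrm{err}>c_0-\delta$.
3. If $k\le L$, the same failure holds for all $n\le d^{\kappa_\star+\varepsilon}/\log^Cd$.

Both theorems rest on a lower bound for approximation. Define

$$F(N)=\prod_\ell\|W_\ell\|_F,\qquad S(N)=\prod_\ell\|W_\ell\|_{\rm op},\qquad P(N)=|W_{k+1}|\cdots|W_2|\,\mathrm{row}(W_1).$$

Here $|W|$ is the entrywise absolute value and $\mathrm{row}(W_1)$ is the vector of Euclidean row norms. Thus $P$ is the path norm, and $P\le F$. None of the three costs charges for biases. Set

$$\Pi_k=\sqrt{d_0\cdots d_{k-1}}\quad(\Pi_0=1),\qquad T_k=\begin{cases}\Pi_{k-1}b_k,&1\le k\le L,\\ \Pi_L,&k>L.\end{cases}$$

For $k<L$ we have $T_{k+1}/T_k\le d_k^2/\sqrt{d_{k-1}}\le1$. Hence

$$d\ge T_1\ge\dots\ge T_L=\tfrac12\sqrt m\,\Pi_L. \tag{2}$$

**Theorem 3 (Norm hierarchy).** A network of depth $L+1$ computes $f^\star$ exactly with

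$$F\le C\,\Pi_L,\qquad P\le C\sqrt d,\qquad S\le C.$$

For large $m$, every depth-$k$ network with $\mathrm{err}\le c_0-\delta$ has $F\ge cT_k$. If $k\le L$, it satisfies

$$F\ge c\sqrt m\,\Pi_L,\qquad P\ge c\sqrt{md},\qquad S\ge c\,m^{1/4}.$$

**Proof sketch —** Complete proofs are in Appendix A.

(i) **Ideal gates.** Replacing $\phi_R(u,v)$ by $u\,\mathrm{sign}(v)$ makes every feature exactly Gaussian and changes the target little (Lemma 1).

(ii) **Layer elimination.** One restriction removes one layer and one level, and reduces the norm of the network (Lemma 2). Iterating it proves Theorem 3.

(iii) **From norms to samples.** Cheap memorization (Lemma 3) gives the negative statements. Uniform convergence (Lemma 4) and a construction at each intermediate depth (Lemma 5) give the positive ones.

**Conclusion —** Under weight decay, every additional layer can save a polynomial factor in samples, even on Gaussian data with a well-conditioned target. Our theorems concern approximate global minimizers and do not show that gradient descent finds them. The gap $\varepsilon$ decays exponentially with $L$, and we do not claim that it is optimal. Whether some target gives a gap exponent independent of depth remains open.

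## A Proofs

For vectors, $\|\cdot\|$ is the Euclidean norm, $\odot$ is the coordinatewise product, and $\mathrm{avg}$ is the average over coordinates. We set $\mathrm{sign}(0)=1$.

### A.1 Properties of the Target

Define $\Psi^\infty_\ell$ like $\Psi_\ell$, using the ideal gate $\phi_\infty(u,v)=u\,\mathrm{sign}(v)$. Put $z^0=\tilde z^0=x$, and

$$z^\ell=\Psi_\ell^\infty(z^{\ell-1}),\qquad \tilde z^\ell=\Psi_\ell(\tilde z^{\ell-1}).$$

Thus $f^\star=|\tilde z^L|$.

**Lemma 1.**

(a) Each $\Psi_\ell$ is $2R$-Lipschitz. A bias-free network of depth $L+1$ computes $f^\star$ with the costs stated in Theorem 3.

(b) We have $z^\ell\sim\mathcal N(0,I_{d_\ell})$. There is $R_0(L,\delta)$, independent of $r$ and $m$, such that $R\ge R_0$ implies $\|\tilde z_i^\ell-z_i^\ell\|_{L^2}\le\delta/4$ for all $\ell,i$.

*Proof.* (a) Write $\Psi_\ell(z)=O_\ell\,\sigma(J_\ell z)$. The matrix $J_\ell$ sends each pair to the four values $\pm u\pm Rv$, so $\|J_\ell\|_{\rm op}=2R$. The rows of $O_\ell$ have disjoint supports, each with $4b_\ell$ entries equal to $\pm1/(2\sqrt{b_\ell})$. They are therefore orthonormal. Take

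$$W_1=J_1,\qquad W_\ell=J_\ell O_{\ell-1}\ \ (2\le\ell\le L),\qquad W_{L+1}=(1,-1)^\top O_L,\qquad W_{L+2}=(1,1).$$

Then $S\le2(2R)^L$. Since $\mathrm{rank}\,W_\ell\le d_{\ell-1}$ for $\ell\le L+1$, we get $F\le2(2R)^L\Pi_L$. The absolute row sums of $J_\ell$ and $O_\ell$ are at most $2R$ and $2\sqrt{b_\ell}$, so $P\le2(4R)^L\sqrt d$.

(b) The first claim follows by induction, conditioning on the gates.

The pairs $(\tilde z_i^\ell,z_i^\ell)$ are i.i.d. in $i$ because the blocks are disjoint. Their law is invariant under negation because both gates are odd in the signal.

Let $\gamma_\ell=\|\tilde z_i^\ell-z_i^\ell\|_{L^2}$, and let $(\tilde u,u)$ and $(\tilde v,v)$ be independent copies of the level-$\ell$ pair. The summands of $\tilde z_i^{\ell+1}-z_i^{\ell+1}$ are i.i.d. and centered, and $\phi_R$ is 1-Lipschitz in its first argument. Hence

$$\gamma_{\ell+1}=\|\phi_R(\tilde u,\tilde v)-\phi_\infty(u,v)\|_{L^2}\le\gamma_\ell+\|\phi_R(u,\tilde v)-\phi_\infty(u,v)\|_{L^2}.$$

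The last difference is at most $2|u|$ in absolute value. It vanishes unless $|v|\le|\tilde v-v|+|u|/R$. Given $u$, this event has probability at most $2\gamma_\ell^{2/3}+|u|/R$, by Markov's inequality for $(\tilde v-v)^2$ and the bound $\Pr[|v|\le a]\le a$. Therefore

$$\gamma_{\ell+1}\le\gamma_\ell+\big(8\gamma_\ell^{2/3}+8/R\big)^{1/2},\qquad\gamma_0=0.$$

So $\max_{\ell\le L}\gamma_\ell\to0$ as $R\to\infty$, uniformly in the block sizes. ∎

### A.2 Removing One Layer

A network of depth zero is an affine function. Its three costs all equal the norm of its weight vector.

**Lemma 2.** Let $D=2bD'$ with $b\ge D'^2$, and let $\Psi^\infty:\mathbb R^D\to\mathbb R^{D'}$ be an ideal level. Fix $\mu\in\mathbb R^D$, $t\in[0,1]^D$, $\eta\in(0,1)$ and a network $N$ of depth $k\ge1$. Let $\xi\sim\mathcal N(0,I_D)$.

On an enlarged probability space there are $\xi'\sim\mathcal N(0,I_{D'})$ and a random triple $(\mu',t',N')$ independent of $\xi'$, with $t'\in[0,1]^{D'}$ and $N'$ of depth $k-1$, such that:

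(a) $\Psi^\infty(\mu+t\odot\xi)=\mu'+t'\odot\xi'$.

(b) $\mathbb E\,\mathrm{avg}(1-t'^2)\le4\,\mathrm{avg}(\mu^2+1-t^2)+4\eta+2/b$.

(c) $\mathbb E|N(\xi)-N'(\xi')|\le2\min\{P(N)/b,\ S(N)\sqrt D\,b^{-3/4}\}$.

(d) $\mathbb EF(N')\le F(N)\sqrt{2/(\eta D)}$, $\ \mathbb EP(N')\le P(N)/\sqrt b$, and $S(N')\le S(N)$.

If $N$ is affine, (a) and (b) hold with an affine $N'$ satisfying $N'(\xi')=N(\xi)$.

*Proof.* **Step 1: the directions to resample.** Split $\xi=(u,v)$ into signals and gates, and split $\mu$ and $t$ accordingly. Write

$$W_1\xi=Au+A'v,\qquad A=[A_1|\cdots|A_{D'}],$$

where $A_i$ acts on the $b$ signals of block $i$. Define

$$s_{ij}=\mathrm{sign}(\mu^v_{ij}+t^v_{ij}v_{ij}),\qquad w_i=b^{-1/2}(s_{ij}t^u_{ij})_{j\le b}\in\mathbb R^b.$$

The signs are independent, $\|w_i\|\le1$, and $\mathrm{Cov}(w_i)\preceq I/b$.

Let $\Lambda=\|A\|_F/\sqrt{\eta D}$. Let $Q_i$ be the orthogonal projector whose kernel is spanned by $\mathbb Ew_i$ and the right singular vectors of $A_i$ with singular value greater than $\Lambda$. It is deterministic. There are at most $\eta D$ such singular values over all blocks, so

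$$\|A_iQ_i\|_{\rm op}\le\Lambda,\qquad\sum_i\dim\ker Q_i\le\eta D+D'. \tag{3}$$

Put $g_i=Q_iw_i$. These vectors are independent and centered, with $\|g_i\|\le1$ and $\mathrm{Cov}(g_i)\preceq Q_i/b$. Let $G$ be the block-diagonal $bD'\times D'$ matrix with blocks $g_i$. Then $\|G\|_{\rm op}\le1$.

With a fresh $\zeta\sim\mathcal N(0,I_{D'})$, define

$$\xi'=G^\top u+(I-G^\top G)^{1/2}\zeta,\qquad\bar u=u-G\xi'.$$

Given $v$, these vectors are jointly Gaussian and uncorrelated, with covariances $I$ and $I-GG^\top$. Thus $\xi'$ is standard Gaussian and independent of $(v,\bar u)$. The triple $(\mu',t',N')$ will be a function of $(v,\bar u)$.

**Step 2: the target survives.** Coordinate $i$ of $\Psi^\infty(\mu+t\odot\xi)$ equals

$$\Big(b^{-1/2}\sum_js_{ij}\mu^u_{ij}+\langle w_i,\bar u_i\rangle\Big)+\|g_i\|^2\xi'_i.$$

This gives (a), with $t_i'=\|g_i\|^2$. Since $Q_i\mathbb Ew_i=0$,

$$\mathbb Et'_i=\mathrm{tr}\big(Q_i\mathrm{Cov}(w_i)\big)\ge\frac1b\Big(\sum_j(t^u_{ij})^2\big(1-(\mathbb Es_{ij})^2\big)-\dim\ker Q_i\Big).$$

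The Gaussian density bound gives $t^v_{ij}|\mathbb Es_{ij}|\le|\mu^v_{ij}|$. Consequently

$$(\mathbb Es_{ij})^2\le(\mu^v_{ij})^2+1-(t^v_{ij})^2.$$

Averaging over $i$ and using (3),

$$\mathbb E\,\mathrm{avg}(1-t')\le2\,\mathrm{avg}(\mu^2+1-t^2)+2\eta+1/b.$$

Now (b) follows from $1-t'^2\le2(1-t')$.

**Step 3: the first layer becomes linear.** The first preactivation is $\pi+\Delta$, where

$$\pi=A\bar u+A'v+\beta_1,\qquad\Delta=AG\xi'.$$

If $N$ is affine, take $N'(\xi')=\pi+AG\xi'$ and stop.

Otherwise let $\Gamma=\mathrm{diag}(\mathbf 1[\pi_p>0])$. Obtain $N'$ by replacing $\sigma(\pi+\Delta)$ with $\sigma(\pi)+\Gamma\Delta$. Its weight matrices are

$$W_2\Gamma AG,\quad W_3,\quad\dots,\quad W_{k+1}.$$

The error $e_p$ at neuron $p$ satisfies

$$|e_p|\le|\Delta_p|\,\mathbf 1\big[|\pi_p|\le|\Delta_p|\big].$$

Let $a=a_p$ be row $p$ of $A$ and let $\tau=\tau_p=\|G^\top a\|$. If $a=0$ then $e_p=0$, so assume $a\neq0$. Given $v$, the variables $\Delta_p$ and $\pi_p$ are independent Gaussians with variances $\tau^2$ and $\|a\|^2-\tau^2$, and $\Delta_p$ is centered. We claim that

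$$\mathbb E\big[|e_p|^\nu\,\big|\,v\big]\le2\tau^{\nu+1}/\|a\|\qquad(\nu=1,2). \tag{4}$$

If $\tau^2\le\|a\|^2/2$, then $\Pr[|\pi_p|\le h\mid v]\le1.13\,h/\|a\|$ for all $h\ge0$. Since a standard Gaussian has third absolute moment below $1.6$, (4) follows. If $\tau^2>\|a\|^2/2$, use $\mathbb E[|\Delta_p|^\nu\mid v]\le\tau^\nu\le\sqrt2\,\tau^{\nu+1}/\|a\|$.

Next, split $a$ into blocks $a^{(i)}$, so that $\tau^2=\sum_i\langle a^{(i)},g_i\rangle^2$. Each inner product has the form

$$\sum_jc_j(s_{ij}-\mathbb Es_{ij}),\qquad \sum_jc_j^2\le\|a^{(i)}\|^2/b,$$

with deterministic $c_j$. Its second moment is at most $\sum_jc_j^2$ and its fourth moment is at most $4(\sum_jc_j^2)^2$. Summing over blocks, with Minkowski's inequality for the fourth moment,

$$\mathbb E\tau^2\le\|a\|^2/b,\qquad\mathbb E\tau^4\le4\|a\|^4/b^2. \tag{5}$$

Combining (4) and (5),

$$\mathbb E|e_p|\le2\|a_p\|/b,\qquad\mathbb Ee_p^2\le6\|a_p\|^2b^{-3/2}.$$

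The ReLU is 1-Lipschitz, so $|N(\xi)-N'(\xi')|$ is at most both

$$|W_{k+1}|\cdots|W_2|\,|e|\qquad\text{and}\qquad\|e\|\prod_{\ell\ge2}\|W_\ell\|_{\rm op}.$$

Taking expectations and using $\|A\|_F^2\le(D/2)\|W_1\|_{\rm op}^2$ proves (c).

**Step 4: the norms decrease.** The bound on $S$ follows from $\|\Gamma\|_{\rm op},\|G\|_{\rm op}\le1$. The bound on $P$ follows from (5) and the entrywise inequality $\mathrm{row}(W_2\Gamma AG)\le|W_2|(\tau_p)_p$.

For $F$, use $\|W_2\Gamma AG\|_F\le\|W_2\|_F\|AG\|_{\rm op}$. The columns $A_ig_i$ of $AG$ are independent and centered. By (3), they have norm at most $\Lambda$ and covariance at most $(\Lambda^2/b)I$. Hence

$$\mathbb E\langle A_ig_i,A_jg_j\rangle^2\le\Lambda^4/b\qquad(i\ne j).$$

Bounding the off-diagonal part of their Gram matrix by its Frobenius norm gives

$$\mathbb E\|AG\|_{\rm op}^2\le\Lambda^2+\frac{D'\Lambda^2}{\sqrt b}\le2\Lambda^2\le\frac{2\|W_1\|_F^2}{\eta D}.$$

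This proves (d). ∎

### A.3 Proof of Theorem 3

The upper bounds are Lemma 1(a). For the lower bounds, let $N$ have depth $k$, costs $F,P,S$ and error at most $c_0-\delta$. Set $\eta=\delta^2/8^{L+2}$ and assume $m\ge1/\eta$.

Start from $\xi^0=x$, $\mu^0=0$, $t^0=\mathbf 1$ and $N_0=N$. For $\ell=1,\dots,L$, apply Lemma 2 conditionally on $(\mu^{\ell-1},t^{\ell-1},N_{\ell-1})$. This is allowed because $b_\ell\ge d_\ell^2$. We obtain

$$z^\ell=\mu^\ell+t^\ell\odot\xi^\ell,$$

where $\xi^\ell$ is standard Gaussian and independent of $(\mu^\ell,t^\ell,N_\ell)$.

**The target.** Since $\mathbb E(z_i^\ell)^2=1$, we have $\mathbb E(\mu_i^\ell)^2=\mathbb E[1-(t_i^\ell)^2]$. Let $\rho_\ell$ be the average of this quantity over $i$. Lemma 2(b) and $b_\ell\ge m/2$ give

$$\rho_\ell\le8\rho_{\ell-1}+8\eta,\qquad\rho_0=0.$$

Thus $\rho_L\le2\cdot8^L\eta$, and $\mathbb E(z^L-\xi^L)^2\le2\rho_L\le\delta^2/16$. Together with Lemma 1(b),

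$$\mathbb E\big|f^\star(x)-|\xi^L|\big|\le\delta/2. \tag{6}$$

**The network.** Let $\mathcal E=\mathbb E|N(x)-N_L(\xi^L)|$. Only the rounds $\ell\le\min(k,L)$ contribute to it. By Lemma 2(c,d), round $\ell$ contributes at most

$$\min\Big\{\frac{CF}{T_\ell},\ \ \frac{2P}{\sqrt{b_1\cdots b_{\ell-1}}\;b_\ell},\ \ 2S\sqrt{d_{\ell-1}}\,b_\ell^{-3/4}\Big\}.$$

The first entry uses $P(N_{\ell-1})\le F(N_{\ell-1})$ and $\mathbb EF(N_{\ell-1})\le CF/\Pi_{\ell-1}$. We bound the three entries in turn.

- By (2), $T_\ell\ge T_k$.
- The second denominator decreases with $\ell$, because $b_{\ell+1}\le\sqrt{b_\ell}$. At $\ell=L$ it equals $2^{-(L+1)/2}\sqrt{md}$.
- The factor $\sqrt{d_{\ell-1}}\,b_\ell^{-3/4}$ equals $2^{3/4}d_\ell^{(3-r)/4}$ for $\ell<L$ and $2^{3/4}m^{-1/4}$ for $\ell=L$. It is always at most $2m^{-1/4}$.

Therefore

$$\mathcal E\le C\min\big\{F/T_k,\ P/\sqrt{md},\ S/m^{1/4}\big\}. \tag{7}$$

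**Case $k\le L$.** The network $N_L$ is affine, with coefficients independent of $\xi^L$. For a standard Gaussian $\xi$ and any $a,c$, symmetry and convexity give

$$\mathbb E\big||\xi|-a\xi-c\big|\ge\mathbb E\big||\xi|-c\big|\ge c_0.$$

By (6), the error of $N$ is at least $c_0-\delta/2-\mathcal E$. Hence $\mathcal E\ge\delta/2$, and (7) gives all three lower bounds.

**Case $k>L$.** The network $N_L$ is $F(N_L)$-Lipschitz, and $\mathbb EF(N_L)\le CF/\Pi_L$. Replacing $N_L(\xi^L)$ by $N_L(0)$ therefore costs at most $CF/\Pi_L$ in $L^1$. Since $N_L(0)$ is independent of $\xi^L$, the error of $N$ is at least $c_0-\delta/2-CF/\Pi_L$. Thus $F\ge c\Pi_L$. ∎

### A.4 The Cost of Memorization

For a shallow network $M(x)=\sum_pa_p\sigma(w_p\cdot x+\beta_p)$, define its total weight

$$\omega(M)=\sum_p|a_p|\,\|(w_p,\beta_p)\|.$$

Rescaling each neuron makes the norms of both layers equal to $\sqrt{\omega(M)}$. We use two elementary facts.

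**Balancing.** Suppose that only the first layer of a network has biases, and that its layer norms, including these biases, have product $\omega$. Appending single ReLU neurons preserves this product and all nonnegative outputs. By homogeneity, the resulting depth-$k$ network can be rescaled so that

$$\|\theta\|^2=(k+1)\,\omega^{2/(k+1)}.$$

Conversely, the AM–GM inequality gives $F\le(\|\theta\|^2/(k+1))^{(k+1)/2}$ for every depth-$k$ network.

**Ridge polynomials.** Let $p$ be a fixed univariate polynomial of degree $j$, and let $U\ge1$. Let $\bar p$ be its piecewise linear interpolant at finitely many nodes of $[-U,U]$ that include the endpoints, extended by constants outside. The absolute slope changes of $\bar p$ sum to at most $2\sup|p'|+\int|p''|\le C_pU^{j-1}$. Constants are available through $1=\sigma(0\cdot x+1)$. So $x\mapsto\bar p(w\cdot x)$ is a shallow network with

$$\omega\le C_pU^j(1+\|w\|). \tag{8}$$

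**Lemma 3.** Let $d\le n\le d^3$. With high probability, every $y\in\mathbb R^n$ is interpolated at $x_1,\dots,x_n$ by a shallow network with

$$\omega\le\|y\|_\infty\sqrt{n/d}\,\log^Cd.$$

*Proof.* Let $\rho_{ij}=\langle x_i,x_j\rangle/d$. With high probability,

$$|\rho_{ij}-\mathbf 1[i=j]|\le\chi:=C\sqrt{\log d/d}\qquad\text{for all }i,j.$$

Fix such a sample, and assume $\|y\|_\infty=1$.

Let $w\sim\mathcal N(0,I/d)$. Let $H$ be the normalized Hermite polynomial of degree 7, and put $h_i=H(w\cdot x_i)$ and $\Sigma_{ij}=\mathbb E_wh_ih_j$. Compare the coefficients of $s^7t^7$ in

$$\mathbb E_w\,e^{s\,w\cdot x_i-s^2/2}\,e^{t\,w\cdot x_j-t^2/2}=e^{s^2(\rho_{ii}-1)/2+t^2(\rho_{jj}-1)/2+st\rho_{ij}}.$$

This gives $\Sigma_{ii}=1+O(\chi)$ and $\Sigma_{ij}=O(\chi^7)$ for $i\ne j$. Since $n\chi^7\to0$, both $\Sigma$ and $K=(\rho_{ij}\Sigma_{ij})$ are within $o(1)$ of the identity in the maximum row-sum norm. So $c=K^{-1}y$ has $\|c\|_\infty\le2$. Define

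$$v=\frac1{\sqrt{nd}}\sum_jc_jh_jx_j.$$

Then

$$y_i=\sqrt{n/d}\;\mathbb E_w\big[H(w\cdot x_i)\,(v\cdot x_i)\big]. \tag{9}$$

We have $\mathbb E\|v\|^2=c^\top Kc/n\le2$. Also, since $n\ge d$,

$$\mathbb E(v\cdot x_i)^2\le\frac{4d}{n}\|\Sigma\|_{\rm op}\sum_j\rho_{ij}^2\le C\log d.$$

Gaussian hypercontractivity states that $\|h\|_{L^p}\le(p-1)^{j/2}\|h\|_{L^2}$ for $p\geq2$ and polynomials $h$ of degree $j$. Apply it with $p$ of order $\log n$ to $w\cdot x_i$ and $v\cdot x_i$, which have degree at most 7 in $w$. It follows that

$$U=1+8\max_i\big(|w\cdot x_i|+|v\cdot x_i|\big)$$

satisfies $\mathbb EU^{16}\le\log^Cd$.

By Vandermonde inversion, $H(s)\,t=\sum_{l=0}^8p_l(s+lt)$ for fixed polynomials $p_l$ of degree at most 8. Apply (8) to each $p_l$, with nodes $(w+lv)\cdot x_i$. For each $w$, this interpolates the vector inside the expectation in (9) with total weight at most $CU^8(1+\|w\|+\|v\|)$.

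The infimal total weight of an interpolant is a norm on the subspace of interpolable vectors in $\mathbb R^n$. Applying Jensen's inequality to (9), and then Cauchy–Schwarz, completes the proof. ∎

**Corollary 1.** Fix $k\ge1$. If $n\le dT_k^2/\log^Cd$, then with high probability every depth-$k$ weight-decay solution has $\mathrm{err}>c_0-\delta$.

*Proof.* By (2), $n\le d^3$. If $n<d$, we interpolate a superset of $d$ samples.

The target is nonnegative and $O(1)$-Lipschitz, and it has bounded mean. By Gaussian concentration, all labels lie in $[0,\log d]$ with high probability. Lemma 3 and balancing then show that every weight-decay solution has

$$F\le\sqrt{\max(n,d)/d}\;\log^{C'}d.$$

Since $T_k$ grows polynomially in $d$, this is $o(T_k)$ when $C>2C'$. Theorem 3 applies. ∎

### A.5 Generalization and Intermediate Depths

**Lemma 4.** For depth $k$ and $B\ge1$,

$$\mathbb E\sup_{\|\theta\|\le B}|\mathrm{err}(\theta)-\widehat{\mathrm{err}}(\theta)|\le CB^{k+1}\sqrt{d/n}.$$

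*Proof.* We use Theorem 1 of Golowich et al. (2018). At any widths, bias-free ReLU networks with $j$ weight matrices of Frobenius norm at most $B'$ have empirical Rademacher complexity at most

$$\big(\sqrt{2j\ln2}+1\big)\,\frac{B'^j}{n}\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

Absorb the biases by appending a constant coordinate to the input and to every hidden layer. This gives $j=k+1$ and $B'=\sqrt2B$.

Now apply symmetrization and the contraction inequality to $|N_\theta-f^\star|-|f^\star|$. The remaining term $|f^\star|$ has bounded variance and contributes $O(n^{-1/2})$. ∎

**Lemma 5.** There is $q=q(L,R,\delta)\ge1$ with the following property. If $r\ge2q+6$, $1\le k<L$ and $m$ is large, some network $\theta_k$ of depth $k+1$ satisfies

$$\mathrm{err}(\theta_k)\le\delta/2,\qquad\|\theta_k\|^{k+2}\le\Pi_k\,d_k^{\,q}.$$

*Proof.* The network computes $k$ levels exactly and approximates the rest with one layer. Constants in this proof do not depend on $r$.

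Put $D=d_k$ and write $f^\star=g(\tilde z^k)$, where $g$ is $(2R)^L$-Lipschitz and $g(0)=0$. Let $s^2$ be the variance of $\tilde z_i^k$. By Lemma 1, $s\in[1/2,2]$. Let $Z\sim\mathcal N(0,s^2I_D)$.

*Approximating $g$.* The Hermite components $g_j$ of $g$ satisfy

$$\sum_jj\|g_j\|_{L^2}^2=s^2\,\mathbb E\|\nabla g(Z)\|^2\le C.$$

So a truncation at constant degree is within $\delta/8$ of $g$ in $L^2$. Its $L^2$ norm is at most $C\sqrt D$. It is therefore a sum of $D^{O(1)}$ monomials with coefficients of size $D^{O(1)}$.

By polarization, each monomial is a bounded combination of $O(1)$ powers $(w\cdot Z)^j$ with $\|w\|=O(1)$. Replace each power by its interpolant on a sufficiently fine grid of $[-U,U]$. This costs $O(1/U)$ in $L^1$ per power. Taking $U=D^{O(1)}$ and using (8), we get a shallow network $M$ with

$$\omega(M)\le D^{q_0},\qquad\mathbb E|g(Z)-M(Z)|\le\delta/4,$$

for some $q_0=q_0(L,R,\delta)\ge1$. Set $q=(L+2)q_0$.

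*Replacing $Z$ by $\tilde z^k$.* We use the mean central limit theorem (Goldstein, 2010). For centered i.i.d. variables $X_j$ of variance $s^2$, the 1-Wasserstein distance between $b^{-1/2}\sum_{j\le b}X_j$ and $\mathcal N(0,s^2)$ is at most $\mathbb E|X_1|^3/(s^2\sqrt b)$.

The summands of $\tilde z_i^k$ are centered $O(1)$-Lipschitz functions of $x$, so their third moments are bounded. Coupling coordinate by coordinate gives $\mathbb E\|\tilde z^k-Z\|\le CD/\sqrt{b_k}$. Since $g-M$ is $CD^{q_0}$-Lipschitz,

$$\mathbb E|f^\star-M(\tilde z^k)|\le\delta/4+CD^{q_0+1-(r-1)/2}\le\delta/2$$

for large $m$.

*The norm.* Write $M(z)=a^\top\sigma(Wz+\beta)$, with both layers of norm at most $D^{q_0/2}$. The first $k$ layers from Lemma 1 have Frobenius product at most $\Phi=(2R)^k\Pi_k$.

Let $B=\Phi^{1/(k+2)}\ge1$. Rescale these $k$ layers so that each has norm at most $B$ and their output is multiplied by $B^{-2}$. Follow them with a hidden layer with weights $BWO_k$ and bias $\beta/B$, and with output weights $Ba$. The resulting network computes $M(\tilde z^k)$ and has $\|\theta_k\|\le CBD^{q_0/2}$. Hence $\|\theta_k\|^{k+2}\le\Pi_kD^q$ for large $m$. ∎

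### A.6 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** We have $d\,\Pi_L^2=d^{\kappa_\star}$ and $m=d^{\varepsilon}$. Parts 2 and 3 therefore follow from Corollary 1 and (2).

For part 1, Lemma 1 and balancing give an exact depth-$k$ representation $\theta^\star$ of $f^\star\ge0$ with $\|\theta^\star\|^{k+1}\le C\Pi_L$. Every weight-decay solution has norm at most $\sqrt2\|\theta^\star\|$. By Lemma 4, its expected test error exceeds its expected training error by at most $C\Pi_L\sqrt{d/n}$.

A $0$-fit has zero training error. A factor-two minimizer of (1) with $\lambda\le1/n$ has

$$\widehat{\mathrm{err}}\le\sqrt{2\lambda}\,\|\theta^\star\|\le C\Pi_L/\sqrt n.$$

The claim follows in both cases. ∎

**Proof of Theorem 1.** Take $q$ from Lemma 5 and $r\ge2q+6$. Define the exponents by

$$d^{\kappa_k}=d\,\Pi_k^2\,d_k^{2q+2}\quad(k<L),\qquad d^{\kappa_L}=d\,\Pi_L^2\sqrt m.$$

They do not depend on $m$. We have $T_k^2=\Pi_k^2d_k^{r-2}/4$ for $k<L$, and $T_L^2=\Pi_L^2m/4$. Hence

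$$d^{\kappa_k}\le4\,dT_k^2/\sqrt m\qquad(1\le k\le L).$$

Part 1 now follows from Corollary 1 and (2). The exponents decrease strictly, because for large $m$

$$d^{\kappa_{k+1}}\le dT_{k+1}^2\le d\,\Pi_k^2d_k^2<d^{\kappa_k}.$$

For part 2, take $\theta_k$ from Lemma 5 if $k<L$, and the balanced exact representation of $f^\star$ if $k=L$. Let $B=\max(1,\sqrt2\|\theta_k\|)$.

When $n\ge d^{\kappa_k}$, Lemma 4 at depth $k+1$ bounds the expected uniform deviation on $\{\|\theta\|\le B\}$ by $Cm^{-1/4}$. With high probability this deviation is at most $\delta/2$. On that event $\widehat{\mathrm{err}}(\theta_k)\le\delta$. Every $\delta$-fit therefore has norm at most $B$, and its test error is at most $3\delta/2$. ∎
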